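# EXACT CONDITIONS FOR LOWER SEMICONTINUITY OF SOLUTION MAPPINGS OF QUASI VECTOR EQUILIBRIUM PROBLEMS WITH AFFINE OR CONVEX CONSTRAINT MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimura and Yao proved lower semicontinuity of the solution mapping of a parametric generalized quasi vector equilibrium problem by assuming that of the fixed point set of the constraint mapping. We replace this assumption by conditions on the unperturbed problem. They are necessary and sufficient for lower semicontinuity under all admissible perturbations, which need not preserve affinity or quasiconcavity. The unperturbed constraint mapping is continuous with compact values, and is either affine on a compact convex subset of a locally convex space, or has a convex graph on a closed convex subset of $\mathbb R^n$. Necessity requires solvability and a mild continuity property of the objective and the cones. For affine mappings on compact convex subsets of $\mathbb R^n$, the condition on the constraints is a Liouville property, and it is equivalent to Lipschitz stability of the fixed point set.

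*Mathematics Subject Classification:* 49J40, 49K40, 90C31, 47H10.

*Key words and phrases:* Quasi vector equilibrium problem, Solution mapping, Lower semicontinuity, Persistent fixed point.

## 1. Introduction

Throughout, $X$ is a nonempty closed convex subset of a real Hausdorff locally convex space $E$, $Z$ is a real topological vector space, and $P$ is a topological space. We write $\operatorname{int}$, $\operatorname{ri}$, $\operatorname{cl}$ and $\operatorname{co}$ for interior, relative interior, closure and convex hull. In a Euclidean space, $B$ is the closed unit ball and $d_H$ is the Hausdorff distance.

Let $K:P\times X\to2^X$ and $F:P\times X\times X\to2^Z$ have nonempty values. Let the values of $C:P\times X\to2^Z$ be convex cones, different from $Z$, with nonempty interior. For $p\in P$, the generalized and the extended quasi vector equilibrium problems ask for a point $x\in K(p,x)$ satisfying, respectively,

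$$\text{(PGQVEP)}\qquad F(p,x,y)\not\subset-\operatorname{int}C(p,x)\quad\text{for all }y\in K(p,x),$$

$$\text{(PEQVEP)}\qquad F(p,x,y)\cap(-\operatorname{int}C(p,x))=\emptyset\quad\text{for all }y\in K(p,x).$$

Their solution sets are $\Omega(p)$ and $\Phi(p)$. Replacing $\operatorname{int}C$ by $\operatorname{cl}C$ defines the sets $\Omega'(p)$ and $\Phi'(p)$ of *strict* solutions. We also put $\mathcal F(p)=\{x\in X:x\in K(p,x)\}$.

The main theorem of Kimura and Yao [13, Theorem 5.1] gives lower semicontinuity of $\Omega$. Apart from topological conditions, it assumes that strict solutions exist, that every $K(p,\cdot)$ is affine, that $F$ is $C$-weakly quasiconcave, and that $\mathcal F$ is lower semicontinuous. The last assumption is itself a stability statement about the perturbed problems. It is also made by Anh and Khanh [2, 3].

Han and Huang [12] asked for conditions that guarantee it. They obtained it when $X$ is compact and the graph of $K(p_0,\cdot)$ is rotund. Unless the fixed point is unique, this forces the graph to have an interior point on the diagonal. Other sufficient conditions come from Robinson's regularity [18] and from contractions [16]. Gap functions give necessary and sufficient conditions for a given family [4, 21], but those conditions involve the perturbed solution sets.

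We determine which unperturbed problems have a lower semicontinuous solution mapping under *all* admissible perturbations (Definition 2.2). Let $T=K(p_0,\cdot)$ be continuous with compact convex values, and let the problem at $p_0$ be solvable and tiltable (Definition 2.3). By Theorem 5.1, the exact condition is that the strict solutions be dense in the solution set and that the following hold.

* **If $X$ is compact and $T$ is affine:** for every $a\in X$, every solution lies in the closed convex hull of the Cesàro means of the orbits of $T$ starting at $a$.
* **If $E=\mathbb R^n$ and $T$ only has a convex graph:** $T$ passes a facial reduction test of at most $n$ steps.

When both cases apply, the requirement on $T$ says that every affine function with $u(x)=\max_{y\in T(x)}u(y)$ on $X$ is constant on $X$. It then gives a Lipschitz estimate for the fixed points (Theorem 3.3) and, under a quantitative concavity assumption, for the solutions (Theorem 6.2).

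Compared with [13], we drop the hypothesis on $\mathcal F$, the affinity of the perturbed constraint mappings, and the quasiconcavity of $F$. We add lower semicontinuity of $K$ at the reference parameter and the stated restrictions on $X$. Example 3 and Proposition 3.1 show that these additions cannot simply be omitted. We do not obtain a characterization in infinite dimensions for nonaffine $T$, or for unbounded locally compact $X$.

## 2. Preliminaries

Upper and lower semicontinuity (u.s.c., l.s.c.) are understood in the open set sense, as in [13, Definition 2.2]. Continuity means both.

**Definition 2.1.** A mapping $S:X\to2^X$ is a *Kakutani mapping* if it is u.s.c. with nonempty compact convex values. Its fixed point set is $\operatorname{Fix}S$. It is *convex* if its graph is convex, and *affine* if
$$S(\mu x+(1-\mu)x')=\mu S(x)+(1-\mu)S(x')\qquad(x,x'\in X,\ 0\le\mu\le1).$$

We fix a *reference problem* $(T,F_0,C_0)$, with no parameter. We always assume that $T:X\to2^X$ is continuous with nonempty compact convex values.

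The two equilibrium problems are treated together. The pair $(\Sigma,\Sigma')$ stands for either $(\Omega,\Omega')$ or $(\Phi,\Phi')$. Let $A\subset P\times X\times X$ be the set of triples satisfying the relation in (PGQVEP) or (PEQVEP), respectively. Let $A'\subset A$ be the corresponding set for $\operatorname{cl}C$. Thus
$$\Sigma(p)=\{x\in\mathcal F(p):(p,x,y)\in A\text{ for all }y\in K(p,x)\}.$$
For the reference problem we write $\Sigma_0,\Sigma_0'\subset X$ and $A_0,A_0'\subset X\times X$.

**Definition 2.2.** (Admissible family). A family $(K,F,C)$ which equals $(T,F_0,C_0)$ at $p_0\in P$ is *admissible* if:

(A1) $K(p,\cdot)$ is a Kakutani mapping for each $p\in P$;

(A2) $K$ is continuous at each point of $\{p_0\}\times X$;

(A3) $A'$ is a neighborhood of each point of $\{p_0\}\times A_0'$.

For $\Omega$, all of this is assumed in [13, Theorem 5.1], except the lower semicontinuity in (A2).

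**Definition 2.3.** (Test families). Let $P=[0,1]$, $p_0=0$ and $C=C_0$. The family *anchored at* $a\in X$ is
$$K(t,x)=(1-t)T(x)+ta,\qquad F(t,x,y)=F_0(x,y).$$
Given $e:X\to Z$ with $e(x)\in\operatorname{int}C_0(x)$, the *tilted family* is
$$K(t,x)=T(x),\qquad F(t,x,y)=F_0(x,y)-te(x).$$
The reference problem is *tiltable* if the tilted family is admissible for some $e$, which we then fix.

For a tiltable problem $A_0'$ is open, so the anchored families are admissible too.

**Proposition 2.1.** *Suppose that $\operatorname{cl}C_0$ has a closed graph and that $\operatorname{int}C_0$ has a continuous selection $e$. Then the problem for $\Omega$ is tiltable if $F_0$ is l.s.c. The problem for $\Phi$ is tiltable if $F_0$ is u.s.c. with compact values.*

*Proof.* The set $\{(t,x,w):w-te(x)\notin-\operatorname{cl}C_0(x)\}$ is open. Let $(x,y)\in A_0'$. In the first case this set contains a product neighborhood of $(0,x,w)$ for some $w\in F_0(x,y)$. In the second it contains a product neighborhood of the compact set $\{(0,x)\}\times F_0(x,y)$. The semicontinuity of $F_0$ now gives (A3). ∎

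**Definition 2.4.** (Persistence; compare the essential fixed points of [10]). A point $z\in X$ is *persistent* if the following holds. For every $K$ satisfying (A1), (A2) and $K(p_0,\cdot)=T$, and every neighborhood $U$ of $z$, we have $\mathcal F(p)\cap U\ne\emptyset$ for all $p$ near $p_0$.

The persistent points form a closed subset $\operatorname{Per}T$ of $\operatorname{Fix}T$. Put $J_t(a)=\operatorname{Fix}((1-t)T+ta)$. The anchored constraint mappings show that
$$\operatorname{Per}T\subset\mathcal J(T):=\bigcap_{a\in X}\operatorname{cl}\bigcup_{0<t<1}J_t(a).\tag{1}$$

**Definition 2.5.** (Reachability in mean). An *orbit from* $a$ is a sequence with $x_0=a$ and $x_{k+1}\in T(x_k)$. Let $\mathcal M(a)$ be the set of all means $(x_0+\dots+x_{n-1})/n$, $n\ge1$, of such orbits. We put
$$\mathcal R(T)=\bigcap_{a\in X}\operatorname{cl}\operatorname{co}\mathcal M(a).$$

**Definition 2.6.** (Facial regularity; compare facial reduction [8]). Let $E=\mathbb R^n$. A nonempty closed convex set $Y\subset X$ is *invariant* if $T(Y)\subset Y$. A *Lyapunov form* on $Y$ is a linear function $\nu$, nonconstant on $Y$, such that $\nu(y)\le\nu(x)$ whenever $x\in Y$ and $y\in T(x)$. We call $T$ *facially regular* if there are invariant sets
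$$X=X_0\supset X_1\supset\dots\supset X_k\supset\operatorname{Fix}T,\qquad k\ge0,$$
such that each $X_{i+1}$ is the set of minimizers on $X_i$ of a Lyapunov form $\nu_i$ on $X_i$, and $X_k$ has no Lyapunov form.

The set of minimizers of a Lyapunov form on an invariant set, if nonempty, is invariant and has smaller dimension. Hence $k\le n$.

**Definition 2.7.** (Liouville property; compare [1, 11]). Let $X\subset\mathbb R^n$ be compact. Then $T$ has the *Liouville property* if every affine $u:X\to\mathbb R$ with $u(x)=\max_{y\in T(x)}u(y)$ for all $x\in X$ is constant.

We use the Brouwer degree [9] and the following classical facts.

**Lemma 2.1.**

(i) (Berge [7]). *Let $S$ have nonempty compact values and let $\varphi$ be continuous. Then $w\mapsto\max_{y\in S(w)}\varphi(w,y)$ is l.s.c. wherever $S$ is l.s.c., and continuous wherever $S$ is continuous.*

(ii) (Kakutani–Fan–Glicksberg; see [5]). *A mapping from a nonempty compact convex subset of a Hausdorff locally convex space into itself, with closed graph and nonempty convex values, has a fixed point.*

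(iii) (Michael [17]). *For an l.s.c. mapping on a metric space with nonempty closed convex values in $\mathbb R^n$, every continuous selection on a closed subset extends to a continuous selection on the whole space.*

(iv) (Cellina; see [6]). *Let $S$ be u.s.c. on a compact metric space, with nonempty convex values in a ball of $\mathbb R^n$. For every $\varepsilon>0$ there is a continuous function into that ball whose graph lies within $\varepsilon$ of the graph of $S$.*

## 3. Existence of Fixed Points under Perturbation

In this section we decide when the perturbed constraint mappings have fixed points near a prescribed point. We begin with a discounted dynamic program, in which the direction of the reward is an additional variable.

Let $X$ be compact and $T$ convex. Fix $z\in X$ and a continuous linear map $L:E\to\mathbb R^m$. For $(\theta,x)\in B\times X$ and continuous $u:B\times X\to\mathbb R$, put
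$$r(\theta,x)=\langle\theta,L(x-z)\rangle,\qquad T^*u(\theta,x)=\max_{y\in T(x)}u(\theta,y).$$
By Lemma 2.1(i), $T^*$ preserves continuity. It is nonexpansive in the supremum norm. So for $0<t<1$ there is a unique continuous solution of
$$u_t=r+(1-t)T^*u_t.\tag{2}$$
Since $T$ is convex, $T^*$ preserves concavity in $x$. If $T$ is affine, it also preserves affinity in $x$. By successive approximation, $u_t$ is concave in $x$, and affine in $x$ when $T$ is affine.

**Lemma 3.1.** *In this setting, let $S:X\to2^X$ be a Kakutani mapping and let $\eta\ge0$ satisfy*
$$\max_{y\in S(x)}u_t(\theta,y)\ge T^*u_t(\theta,x)-\eta\quad\text{for all }(\theta,x)\in B\times X.$$
*Then $S$ has a fixed point $x$ with $|L(x-z)|\le\eta-t\min_{B\times X}u_t$.*

*Proof.* Assign to $(\theta,x)\in B\times X$ the set
$$\{\theta'\in B:r(\theta',x)=-|L(x-z)|\}\times\{y\in S(x):u_t(\theta,y)\ge T^*u_t(\theta,x)-\eta\}.$$
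This mapping has a closed graph and nonempty convex values, so it has a fixed point $(\theta,x)$. Then $x\in S(x)$, and (2) gives
$$u_t(\theta,x)\le-|L(x-z)|+(1-t)u_t(\theta,x)+\eta.$$
Rearranging proves the assertion. ∎

**Theorem 3.1.** *Let $X$ be compact and $T$ convex. Then $\mathcal R(T)\subset\operatorname{Per}T$. Moreover, if $T$ is affine, then*
$$\operatorname{Per}T=\mathcal J(T)=\mathcal R(T).$$

*Proof.* We use the standard expression of Abel means through Cesàro means (see, e.g., [15]). For a bounded real sequence $(c_k)$,
$$t\sum_{k\ge0}(1-t)^kc_k=t^2\sum_{n\ge1}(1-t)^{n-1}\sum_{k<n}c_k,\qquad t^2\sum_{n\ge1}n(1-t)^{n-1}=1.\tag{3}$$

Let $z\in\mathcal R(T)$ and let $U$ be a neighborhood of $z$. The weak topology agrees with the given topology on the compact set $X$. Hence we can choose $L$ so that $\{x\in X:|L(x-z)|<1\}\subset U$.

Put $s_1=r$ and $s_{n+1}=r+T^*s_n$. These functions are continuous, and $s_n(\theta,a)$ is the maximum of $\sum_{k<n}r(\theta,x_k)$ over the orbits from $a$. For each $(\theta,a)$ there is $n$ with $s_n(\theta,a)>-n/4$. Otherwise $r(\theta,\cdot)\le-1/4$ on $\operatorname{cl}\operatorname{co}\mathcal M(a)$, although this set contains $z$ and $r(\theta,z)=0$. By compactness of $B\times X$, we can always take $n\le N$ for one fixed $N$.

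Given $(\theta,a)$, construct an orbit from $a$ in consecutive blocks. Each block has length at most $N$ and mean reward greater than $-1/4$. The next block starts at any $T$-successor of its last point. With $\rho=\max|r|$, this orbit satisfies
$$\sum_{k<n}r(\theta,x_k)\ge-n/4-N\rho\quad\text{for all }n.$$
Iterating (2) and using (3), we obtain
$$tu_t(\theta,a)\ge t\sum_{k\ge0}(1-t)^kr(\theta,x_k)\ge-\tfrac14-tN\rho.$$
Fix $t$ so small that $t\min u_t\ge-1/2$.

Now let $K$ be as in Definition 2.4. The function
$$(p,\theta,x)\mapsto\max_{y\in K(p,x)}u_t(\theta,y)-T^*u_t(\theta,x)$$
vanishes and is l.s.c. at each point of the compact set $\{p_0\}\times B\times X$. For $p$ near $p_0$ it therefore exceeds $-1/4$ on all of $B\times X$. Lemma 3.1 gives $x\in\mathcal F(p)$ with $|L(x-z)|\le3/4$, so $x\in U$. Thus $z$ is persistent.

Next let $T$ be affine and $x\in J_t(a)$. Write $x=ta+(1-t)y$ with $y\in T(x)$. Then $y\in tT(a)+(1-t)T(y)$, so $y\in J_t(a_1)$ for some $a_1\in T(a)$. Repeating this step produces an orbit $(a_k)$ from $a$ and points $y_n\in X$ with
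$$x=t\sum_{k<n}(1-t)^ka_k+(1-t)^ny_n.$$
Suppose that a continuous linear functional $\ell$ satisfies $\ell\le c$ on $\mathcal M(a)$. Since $\ell$ is bounded on $X$, letting $n\to\infty$ and using (3) gives $\ell(x)\le c$. By separation, $x\in\operatorname{cl}\operatorname{co}\mathcal M(a)$. Hence $\mathcal J(T)\subset\mathcal R(T)$, and (1) completes the proof. ∎

**Example 1.** Let $X$ be the set of Borel probability measures on the circle, with the weak* topology. For an irrational rotation $R$, put
$$T(\mu)=\{\mu-\omega+R_*\omega:0\le\omega\le\mu\}.$$
The graph is closed and convex. The elements of $T(\mu)$ are the measures $(1-\varphi)\mu+R_*(\varphi\mu)$ with Borel $0\le\varphi\le1$, so $T$ is affine. Continuous functions $\varphi$ give continuous selections whose values are dense in $T(\mu)$, so $T$ is continuous.

Take $\varphi$ to be the indicator of the complement of an open arc. The resulting orbit from any $a$ moves all the mass into the arc in finitely many steps and is then constant. Thus $\operatorname{cl}\mathcal M(a)$ contains every Dirac measure, and $\operatorname{Per}T=\mathcal R(T)=X$.

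In finite dimensions we can dispense with affinity and compactness.

**Theorem 3.2.** *Let $E=\mathbb R^n$, let $T$ be convex, and let $\operatorname{Fix}T\ne\emptyset$. The following are equivalent:*

(i) $\operatorname{Per}T=\operatorname{Fix}T$;

(ii) *$\mathcal J(T)$ contains a nonempty relatively open subset of $\operatorname{Fix}T$;*

(iii) *$T$ is facially regular.*

*Proof.* By (1), (i) implies (ii).

(ii) ⇒ (iii). Let $O$ be the subset in (ii). Starting with $X_0=X$, we construct invariant sets $X_i\supset\operatorname{Fix}T$ such that $J_t(a)\subset X_i$ for all $a\in X_i$ and $0<t<1$.

If $X_i$ has no Lyapunov form, we stop. Otherwise take any such form $\nu_i$, and let $X_{i+1}$ be its set of minimizers on $X_i$. For $a\in X_i$ and $x\in J_t(a)$ we have $\nu_i(x)\le t\nu_i(a)+(1-t)\nu_i(x)$, that is,
$$\nu_i(x)\le\nu_i(a).\tag{4}$$
Since $O\subset\mathcal J(T)\cap X_i$, it follows that $O\subset X_{i+1}$. So $\nu_i$ is constant on $O$, and hence on the convex set $\operatorname{Fix}T$. Therefore $\operatorname{Fix}T\subset X_{i+1}$. By (4), $J_t(a)\subset X_{i+1}$ for $a\in X_{i+1}$. The dimension drops at each step, so the construction ends.

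(iii) ⇒ (i). Put $Y=X_k$, let $V$ be the linear space parallel to $\operatorname{aff}Y$, and set
$$G=\{(x,y):x\in Y,\ y\in T(x)\},\qquad D(x,y)=y-x.$$
The convex set $D(G)\subset V$ contains $0$ in its interior relative to $V$. Otherwise a supporting functional at $0$ would give a Lyapunov form on $Y$. Linear maps commute with relative interiors of convex sets [19, Theorem 6.6], so $\operatorname{ri}G$ meets the diagonal. By the line segment principle [19, Theorem 6.1], the points $z$ with $(z,z)\in\operatorname{ri}G$ are dense in $\operatorname{Fix}T$. As $\operatorname{Per}T$ is closed, it suffices to prove that each such $z$ is persistent. Let $U$ be a neighborhood of $z$.

We first construct a selection. Let $G_0$ be the linear space parallel to $\operatorname{aff}G$. Both $D$ and the first coordinate projection map $G_0$ onto $V$. Their kernels in $G_0$ have equal dimension, and so have a common complement. This complement is the graph of a linear map $M:V\to V$ with $M-I$ invertible. Since $(z,z)\in\operatorname{ri}G$, there is a closed ball $Q$ centered at $z$ such that $Q\cap X\subset U$ and
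$$(x,\,z+M(x-z))\in G\quad\text{for all }x\in Q\cap\operatorname{aff}Y.$$
In particular $Q\cap\operatorname{aff}Y\subset Y$. By Lemma 2.1(iii), $T$ has a continuous selection $s$ on $X$ with $s(x)=z+M(x-z)$ on $Q\cap Y$. All fixed points of $s$ lie in $\operatorname{Fix}T\subset Y$, so $z$ is the only one in $Q$.

Next we compute a degree. Let $\pi_i$ be the metric projection onto $X_i$, and put $h_i(x)=x-s(\pi_ix)$. Suppose that $(1-\tau)h_i+\tau h_{i+1}$ vanishes at $x\in Q$, where $0\le\tau\le1$. Then
$$x=(1-\tau)s(\pi_ix)+\tau s(\pi_{i+1}x)\in X_i,$$
so $\pi_ix=x$. If $\tau>0$, the inequality
$$\nu_i(x)\le(1-\tau)\nu_i(x)+\tau\min_{X_i}\nu_i$$
shows that $x\in X_{i+1}$. In every case $x=s(x)$, so $x=z$. Thus all the $h_i$ have the same degree at $0$ on $\operatorname{int}Q$.

On $Q$, the map $\pi_k$ is the orthogonal projection onto $\operatorname{aff}Y$. Hence $h_k(x)=(I-M\Pi)(x-z)$ there, where $\Pi$ is the orthogonal projector onto $V$. If $v=M\Pi v$, then $v\in V$ and $v=Mv$, so $v=0$. Therefore
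$$\deg(h_0,\operatorname{int}Q,0)=\pm1.$$

Finally, let $K$ be as in Definition 2.4 and fix $0<\eta<\min_{\partial Q}|h_0|$. By (A2) and compactness of $Q$, for every $p$ near $p_0$ the mapping
$$S(x)=\big(K(p,\pi_0x)-s(\pi_0x)\big)\cap\eta B,\qquad x\in Q,$$
has nonempty values. By (A1) it has convex values and a closed graph, and so it is u.s.c. Take continuous $g_j:Q\to\eta B$ with graph within $1/j$ of the graph of $S$. Then $h_0-g_j$ has degree $\pm1$, and hence a zero $x_j\in Q$. A cluster point $x$ of $(x_j)$ satisfies $h_0(x)\in S(x)$. This gives $x\in K(p,\pi_0x)\subset X$, so $x\in\mathcal F(p)\cap U$. ∎

**Remark 1.** The proof shows that the outcome of the test does not depend on the choice of Lyapunov forms. The case $k=0$ is Robinson's condition [18]: $0$ is interior to the range of $T-I$, relative to the space parallel to $\operatorname{aff}X$. The rotund mappings of [12] with more than one fixed point belong to this case.

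The next theorem has predecessors for finite state spaces. Perturbation bounds for Markov chains with a unique stationary distribution go back to Schweitzer [20]. The absence of nonconstant harmonic vectors governs the ergodic equation of a stochastic game [1, 11]. Here $X$ need not be a simplex, and the perturbed mappings need not be affine.

**Theorem 3.3.** *Let $X\subset\mathbb R^n$ be compact and $T$ affine. The following are equivalent:*

(i) *$T$ is facially regular;*

(ii) *$T$ has the Liouville property;*

(iii) *there is $\kappa\ge0$ such that every Kakutani mapping $S:X\to2^X$ satisfies*
$$d_H(\operatorname{Fix}S,\operatorname{Fix}T)\le\kappa\sup_{x\in X}d_H(S(x),T(x)).$$

*Proof.* Put $\Delta=\operatorname{diam}X$. By Lemma 2.1(ii), $\operatorname{Fix}T\ne\emptyset$.

(i) ⇒ (ii). Let $u$ be as in Definition 2.7. As in (4), $u(x)\le u(a)$ for $x\in J_t(a)$. Theorem 3.2 and (1) give $\operatorname{Fix}T\subset\mathcal J(T)$, so every fixed point minimizes $u$. Let $Y$ be the set of maximizers of $u$. The mapping $x\mapsto T(x)\cap Y$ has nonempty values on $Y$, and so has a fixed point by Lemma 2.1(ii). Hence $\max u=\min u$.

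(ii) ⇒ (iii). Take $L=I$ in (2). Then $|r|\le\Delta$ and $t|u_t|\le\Delta$, so $|u_t-T^*u_t|\le2\Delta$. Let $\kappa$ be the supremum of the Lipschitz constants of the affine functions $u_t(\theta,\cdot)$, over all $t$, $\theta$ and $z$.

Suppose $\kappa=\infty$. Choose such functions $f_j$ with Lipschitz constants $\lambda_j\to\infty$. The affine functions $v_j=(f_j-\min f_j)/\lambda_j$ have Lipschitz constant $1$, take values in $[0,\Delta]$, and satisfy
$$\Big|v_j(x)-\max_{T(x)}v_j\Big|\le2\Delta/\lambda_j.$$
The space of affine functions on $X$ is finite dimensional. So a subsequence converges uniformly to an affine $v$ with Lipschitz constant $1$ and $v(x)=\max_{T(x)}v$. This contradicts (ii). Hence $\kappa<\infty$.

Now let $S$ be a Kakutani mapping with $T(x)\subset S(x)+\delta_1B$ for all $x$, and let $z\in X$ satisfy $\operatorname{dist}(z,T(z))\le\delta_2$. Since $r(\theta,z)=0$, equation (2) gives
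$$u_t(\theta,z)\ge(1-t)\big(u_t(\theta,z)-\kappa\delta_2\big).$$
Thus $tu_t(\theta,z)\ge-\kappa\delta_2$, and $t\min u_t\ge-\kappa\delta_2-t\kappa\Delta$. Apply Lemma 3.1 with $\eta=\kappa\delta_1$ and let $t\to0$. We obtain
$$\operatorname{dist}(z,\operatorname{Fix}S)\le\kappa(\delta_1+\delta_2).\tag{5}$$
Use (5) first for $z\in\operatorname{Fix}T$, with $\delta_2=0$. Then use it for $z\in\operatorname{Fix}S$, with $T$ in place of $S$ and $\delta_1=0$. Together these give (iii).

(iii) ⇒ (i). We have $d_H(J_t(a),\operatorname{Fix}T)\le\kappa t\Delta$. Hence $\operatorname{Fix}T\subset\mathcal J(T)$, and Theorem 3.2 applies. ∎

**Example 2.** Affinity cannot be weakened to convexity in Theorem 3.3 or in the equality of Theorem 3.1. Let $X=[0,1]$.

The convex mapping $T(x)=[0,\sqrt x]$ has no Lyapunov form on $X$, so $\operatorname{Per}T=[0,1]$. However, $\mathcal M(0)=\{0\}$.

The convex mapping $T(x)=[0,x-x^2]$ is facially regular, with $X_1=\operatorname{Fix}T=\{0\}$. For small $\delta>0$, the mapping $S(x)=[0,x-x^2+\delta]$ has fixed point set $[0,\sqrt\delta]$.

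The next result shows that some compactness is indispensable. Its proof uses Klee's idea [14] of a closed ray in a noncompact convex set.

**Proposition 3.1.** *Let $E$ be normed, and suppose that $X$ contains a bounded set $Q$ which is not totally bounded. Then $\operatorname{Per}T=\emptyset$.*

*Proof.* There is $\rho>0$ such that every finite dimensional subspace is at distance greater than $\rho$ from some point of $Q$. Otherwise $Q$ would be totally bounded. Choose $a_0,a_1,\ldots\in Q$ with $\operatorname{dist}(a_{j+1},V_j)>\rho$, where $V_j=\operatorname{span}\{a_0,\dots,a_j\}$. Define a bounded path in $X$ by
$$\gamma(j+\lambda)=(1-\lambda)a_j+\lambda a_{j+1},\qquad0\le\lambda\le1.$$
For $j\ge1$,
$$\operatorname{dist}(\gamma(j+\lambda),V_{j-1})\ge\max\{\lambda\rho,\ \rho-\lambda\operatorname{diam}Q\}\ge c$$
with a constant $c>0$. Hence $\|\gamma(\tau)-\gamma(\tau')\|\ge c$ whenever $|\tau-\tau'|\ge2$. So $\gamma(\tau_i)$ has no convergent subsequence when $\tau_i\to\infty$.

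For $0<t\le1$, the mapping $H_t(x)=(x-(1-t)T(x))/t$ is u.s.c. with compact values. Therefore each $x$ has an open neighborhood $U_x$ and a number $b_x\ge0$ such that $\gamma(\tau)\notin H_t(x')$ for all $x'\in U_x$ and $\tau\ge b_x$. Averaging the $b_x$ with a subordinate partition of unity gives a continuous function $\tau_t$ with $\gamma(\tau_t(x))\notin H_t(x)$ on $X$. Put $K(0,\cdot)=T$ and
$$K(t,x)=(1-t)T(x)+t\gamma(\tau_t(x)),\qquad t>0.$$
Then (A1) holds, and (A2) holds because $\gamma$ is bounded. But $\mathcal F(t)=\emptyset$ for all $t>0$. ∎

## 4. Upper Semicontinuity of the Solution Mapping

We record a standard fact (compare [2, 3]) for use in Section 6.

**Theorem 4.1.** *Let $X$ be compact. Assume* (A2) *and the following condition:*

(A4) *the complement of $A$ is a neighborhood of each of its points of the form $(p_0,x,y)$.*

*Then $\Sigma$ is u.s.c. at $p_0$.*

*Proof.* Otherwise there are an open set $U\supset\Sigma_0$ and nets $p_\alpha\to p_0$, $x_\alpha\in\Sigma(p_\alpha)\setminus U$. We may assume $x_\alpha\to x\notin U$. Upper semicontinuity of $K$ and compactness of $T(x)$ give $x\in T(x)$. Since $x\notin\Sigma_0$, there is $y\in T(x)$ with $(p_0,x,y)\notin A$. By (A4) and lower semicontinuity of $K$, eventually some $y_\alpha\in K(p_\alpha,x_\alpha)$ satisfies $(p_\alpha,x_\alpha,y_\alpha)\notin A$. This contradicts $x_\alpha\in\Sigma(p_\alpha)$. ∎

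**Example 3.** Lower semicontinuity of $K$ cannot be omitted. Let $X=P=[0,1]$, $p_0=0$, $Z=\mathbb R$ and $C=[0,\infty)$. Put $F(p,x,y)=\{x+y-\frac12\}$ and $K(0,x)=[0,1]$. Then $\Omega(0)=[\frac12,1]$.

If $K(p,x)=\{x\}$ for $p>0$, then $\Omega(p)=[\frac14,1]$, and $\Omega$ is not u.s.c. at $0$. So Theorems 4.1 and 6.1 of [13], which assume only upper semicontinuity of $K$, need an additional hypothesis.

If instead $K(p,x)=\{1\}$ for $p>0$, then $\Omega(p)=\{1\}$, and $\Omega$ is not l.s.c. at $0$. This happens although $\mathcal R(T)=X$ and the strict solutions are dense in $\Omega(0)$.

## 5. Lower Semicontinuity of the Solution Mapping

We first isolate a neighborhood argument from the proof of [13, Theorem 5.1].

**Lemma 5.1.** *Let a family be admissible and let $z\in\Sigma_0'$. Then there are neighborhoods $N$ of $p_0$ and $U$ of $z$ such that $\mathcal F(p)\cap U\subset\Sigma'(p)$ for all $p\in N$. In particular, $\Sigma_0'$ is relatively open in $\operatorname{Fix}T$.*

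*Proof.* By (A3) and compactness of $T(z)$, there are open sets $N\ni p_0$, $U\ni z$ and $V\supset T(z)$ with $N\times U\times V\subset A'$. By (A2), we can shrink $N$ and $U$ so that $K(N\times U)\subset V$. ∎

The following is our main result. It applies both to $\Sigma=\Omega$ and to $\Sigma=\Phi$.

**Theorem 5.1.** *Let $T$ be continuous with nonempty compact convex values. Let the reference problem be tiltable, with $\Sigma_0\ne\emptyset$. Assume one of the following:*

(I) *$X$ is compact and $T$ is affine;*

(II) *$E=\mathbb R^n$ and $T$ is convex.*

*Then the following statements are equivalent:*

(i) *$\Sigma$ is l.s.c. at $p_0$ for every admissible family;*

(ii) *$\Sigma$ is l.s.c. at $0$ for the tilted family and for every anchored family;*

(iii) *$\Sigma_0\subset\operatorname{cl}\Sigma_0'$, and in addition $\Sigma_0\subset\mathcal R(T)$ in case* (I)*, or $T$ is facially regular in case* (II).

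*Moreover,* (iii) *implies* (i) *without tiltability, and in case* (I) *this implication needs only convexity of $T$.*

*Proof.* The test families are admissible, so (i) implies (ii).

Assume (ii). Since $\operatorname{cl}C_0(x)+\operatorname{int}C_0(x)\subset\operatorname{int}C_0(x)$, for $t>0$ we have
$$w-te(x)\notin-\operatorname{int}C_0(x)\quad\Longrightarrow\quad w\notin-\operatorname{cl}C_0(x).$$
Thus the tilted family satisfies $\Sigma(t)\subset\Sigma_0'$ for $t>0$. Its lower semicontinuity gives $\Sigma_0\subset\operatorname{cl}\Sigma_0'$.

The family anchored at $a$ satisfies $\Sigma(t)\subset J_t(a)$. As $a$ is arbitrary, $\Sigma_0\subset\mathcal J(T)$. In case (I), $\mathcal J(T)=\mathcal R(T)$ by Theorem 3.1. In case (II), $\Sigma_0'$ is a nonempty subset of $\mathcal J(T)$, and it is relatively open in $\operatorname{Fix}T$ by Lemma 5.1. So $T$ is facially regular by Theorem 3.2. This proves (iii).

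Assume (iii). By Theorem 3.1 or Theorem 3.2, every point of $\Sigma_0$ is persistent. Consider an admissible family and an open set $W$ meeting $\Sigma_0$. Choose $z\in W\cap\Sigma_0'$, and take $N$ and $U$ from Lemma 5.1. For all $p\in N$ near $p_0$, persistence gives
$$\emptyset\ne\mathcal F(p)\cap U\cap W\subset\Sigma(p)\cap W.$$
This proves (i). The argument used neither tiltability nor the affine part of Theorem 3.1. ∎

Under the concavity assumption of [13], now imposed only at $p_0$, the density condition reduces to the existence of one strict solution.

**Corollary 5.1.** *Assume the hypotheses of Theorem 5.1 in case* (I)*. Suppose that every open segment joining a point of $A_0$ to a point of $A_0'$ lies in $A_0'$. For $\Omega$, this holds if $F_0$ is $C_0$-weakly quasiconcave in the sense of* [13, Definition 2.10]*. Then $\Sigma$ is l.s.c. at $p_0$ for every admissible family if and only if*
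$$\Sigma_0'\ne\emptyset\quad\text{and}\quad\Sigma_0\subset\mathcal R(T).$$
*If $E=\mathbb R^n$, the second condition can be replaced by the Liouville property of $T$.*

*Proof.* We use the segment argument of [13]. Let $x\in\Sigma_0$, $\hat x\in\Sigma_0'$ and $x_\mu=(1-\mu)x+\mu\hat x$, where $0<\mu<1$. By affinity, $x_\mu\in T(x_\mu)$, and each $y_\mu\in T(x_\mu)$ equals $(1-\mu)y+\mu\hat y$ with $y\in T(x)$ and $\hat y\in T(\hat x)$. Hence $(x_\mu,y_\mu)\in A_0'$, and $x_\mu\in\Sigma_0'$. Letting $\mu\to0$ gives $\Sigma_0\subset\operatorname{cl}\Sigma_0'$. Now apply Theorems 5.1 and 3.3. ∎

**Remark 2.** These statements concern all admissible families. A particular family may be l.s.c. although (iii) fails. For instance, if $F_0(x,x)=\{0\}$ for all $x$, then $\Sigma_0'=\emptyset$. Such problems are excluded in [13, Theorem 5.1] as well, and under the hypotheses of Theorem 5.1 they can be stable only for a restricted class of perturbations.

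## 6. Continuity of the Solution Mapping

Sections 4 and 5 together give an exact condition for continuity.

**Theorem 6.1.** *Assume the hypotheses of Theorem 5.1, and let $X$ be compact. If statement* (iii) *of that theorem holds, then $\Sigma$ is continuous at $p_0$ for every admissible family satisfying* (A4)*. The converse holds if the tilted family satisfies* (A4).

*Proof.* The first assertion follows from Theorems 4.1 and 5.1. If the tilted family satisfies (A4), then $A_0$ is closed, so the anchored families also satisfy (A4). Continuity for these families gives statement (ii) of Theorem 5.1, and hence (iii). ∎

When the perturbation is measured quantitatively, Theorem 3.3 gives a linear rate.

**Theorem 6.2.** *Let $X\subset\mathbb R^n$ be compact, and let $T$ be affine with the Liouville property. Let a family equal the reference problem at $p_0$ and satisfy* (A1)*. Let $m:X\times X\to\mathbb R$ be concave and Lipschitz, and let $\delta:P\to[0,\infty)$ vanish at $p_0$. Assume the following conditions:*

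(i) *$d_H(K(p,x),T(x))\le\delta(p)$ for all $p$ and $x$;*

(ii) *for all $p,x,y$,*
$$m(x,y)\ge\delta(p)\ \Longrightarrow\ (p,x,y)\in A\ \Longrightarrow\ m(x,y)\ge-\delta(p);$$

(iii) *some $\hat x\in\operatorname{Fix}T$ satisfies $\sigma:=\min_{y\in T(\hat x)}m(\hat x,y)>0$.*

*Then there are $c,\delta_0>0$ such that $\Sigma(p)\ne\emptyset$ and $d_H(\Sigma(p),\Sigma_0)\le c\,\delta(p)$ whenever $\delta(p)\le\delta_0$.*

*Proof.* Let $\lambda$ be a Lipschitz constant of $m$, and put $g(x)=\min_{y\in T(x)}m(x,y)$. Since $T$ is affine and $m$ is concave, $g$ is concave. The functions $x\mapsto\max_{y\in T(x)}\langle\theta,y\rangle$, $\theta\in B$, are affine and uniformly bounded on $X$, and so uniformly Lipschitz. Hence $T$ is Lipschitz for $d_H$, and $g$ has a Lipschitz constant $\Lambda$.

Write $\delta=\delta(p)$. By (i) and (ii), every $x\in\mathcal F(p)$ satisfies
$$g(x)\ge(1+\lambda)\delta\ \Longrightarrow\ x\in\Sigma(p)\ \Longrightarrow\ g(x)\ge-(1+\lambda)\delta.\tag{6}$$
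In particular, $\Sigma_0=\{x\in\operatorname{Fix}T:g(x)\ge0\}$, and this set contains $\hat x$.

Take $\kappa$ from Theorem 3.3. Put $b=1+\lambda+\Lambda\kappa$ and $\delta_0=\sigma/b$. For $\delta\le\delta_0$, let $\mu=b\delta/\sigma$ and write $x_\mu=(1-\mu)x+\mu\hat x$.

If $x\in\Sigma_0$, then $x_\mu\in\operatorname{Fix}T$ and $g(x_\mu)\ge b\delta$. There is $x'\in\mathcal F(p)$ with $|x'-x_\mu|\le\kappa\delta$. Then $g(x')\ge(1+\lambda)\delta$, so $x'\in\Sigma(p)$ by (6).

Conversely, let $x'\in\Sigma(p)$. There is $x\in\operatorname{Fix}T$ with $|x-x'|\le\kappa\delta$, and (6) gives $g(x)\ge-b\delta$. By concavity $g(x_\mu)\ge0$, so $x_\mu\in\Sigma_0$.

In both cases $|x-x_\mu|\le\mu\operatorname{diam}X$. The assertion follows with $c=\kappa+b\operatorname{diam}X/\sigma$. ∎

**Example 4.** Let $X=[-1,1]\times[0,1]^2$ and
$$T(x)=\{-x_1\}\times[0,1]\times\{x_3/2\}.$$
Then $\operatorname{Fix}T=\{0\}\times[0,1]\times\{0\}$ is not a singleton, and the graph has no interior, so $T$ is not rotund. Robinson's condition fails, because $x_3$ is a Lyapunov form. Also, $T$ is not a contraction for any norm, since a translation in the first coordinate translates its values by the opposite vector.

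For $u(x)=\alpha x_1+\beta x_2+\gamma x_3$ we have
$$\max_{T(x)}u=-\alpha x_1+\max\{\beta,0\}+\gamma x_3/2.$$
This equals $u(x)$ on $X$ only if $\alpha=\beta=\gamma=0$. So $T$ has the Liouville property.

Let $P=[0,1]$, $Z=\mathbb R$ and $C=[0,\infty)$. For an arbitrary Kakutani mapping $S:X\to2^X$ and an arbitrary bounded function $\varphi$, put
$$K(p,x)=(1-p)T(x)+pS(x),\qquad F(p,x,y)=\{x_2-y_2/2+p\varphi(x,y)\}.$$
Theorem 6.2 applies with $m(x,y)=x_2-y_2/2$ and $\hat x=(0,1,0)$. We conclude that $\Omega(0)=\{0\}\times[\frac12,1]\times\{0\}$ and $d_H(\Omega(p),\Omega(0))=O(p)$ as $p\to0$.
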